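# Excess risks of convex M-estimators without convergence in sup-norm, and the slope heuristics beyond least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The slope heuristics rests on the equivalence of the true and empirical excess risks of an M-estimator. Arlot and Massart conjectured that this equivalence is a general fact of M-estimation. Existing validations concern quadratic contrasts or histograms, and the general method proposed by Saumard requires convergence of the estimator in sup-norm. We prove the slope heuristics for every convex Lipschitz contrast whose conditional risk is locally quadratic at the target. The models are arbitrary linear spaces with bounded Birgé–Massart index and dimension $o(n/\ln n)$. No localized basis is needed, and the projections of the target need not be uniformly bounded. The result covers quantile, Huber and logistic regression, as well as maximum likelihood in exponential families. The order $n/\ln n$ is optimal. In this range the estimator may diverge in sup-norm, and even in $L_2$, so the theorem cannot follow from a quadratic expansion around the projection. We deduce data-driven selection procedures whose oracle inequalities have leading constant tending to one.

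**Keywords:** M-estimation, excess risk, sup-norm, leverage, quantile regression, model selection, slope heuristics.

## 1 Introduction

Consider $n$ independent observations with law $P$ and empirical measure $P_n$, a contrast $K$, and a linear model $M$ of dimension $D$. Let $s_n$ and $s_M$ minimize $P_n(Ks)$ and $P(Ks)$ over $M$. Up to a centered term, the ideal penalty of $M$ is the sum of the true and empirical excess risks,
$$P(Ks_n-Ks_M)\qquad\text{and}\qquad P_n(Ks_M-Ks_n).$$
The second is the smallest penalty that prevents overfitting, and it can be detected from the data. If the two are equivalent, then doubling the minimal penalty gives an optimal one. Birgé and Massart [6] discovered this rule, the slope heuristics, in a Gaussian setting. Arlot and Massart [3] proved it for regressograms with heteroscedastic noise and conjectured its validity for general M-estimators.

The rule has since been established for least-squares density estimation [12] and for maximum likelihood on histograms [21]. In least-squares regression, Saumard [22] derived the equivalence from the convergence of $\|s_n-s_M\|_\infty$ to zero. In [20], which is our starting point, he proved this convergence for models with a *strongly localized basis* and identified it as an essential step for general M-estimators. Navarro and Saumard [17] developed that approach further. The survey [2] describes the subject. The heuristics is also used with other contrasts, for instance the logistic one [11], but we know of no proof for quantile, robust or logistic regression on general models.

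Two other lines of work are close to this question. Boucheron and Massart [7] and van de Geer and Wainwright [26] prove concentration of the empirical and true excess risks respectively, without showing that they concentrate at the same value. Expansions of M-estimators in growing dimension do identify this value, but they restrict the model. Barron and Sheu [4] need $D^2/n\to0$ for trigonometric exponential families. For general bases, Luo and Zhou [14] need $D^2\ll n$ for Huber regression and $D^3\ll n$ for quantile regression, up to logarithms. Cattaneo, Feng and Shigida [9] reach nearly linear dimension for piecewise polynomials, and $D^2\ll n$ for other local bases. Nearly linear dimension is also accessible for smooth contrasts under sub-Gaussian or moment-equivalence conditions on the design [18, 23], which the usual sieves do not satisfy.

We prove the slope heuristics for all regular convex Lipschitz contrasts, smooth or not, under a condition on the leverage of the models alone. We also show that convergence in sup-norm is false in this generality.

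Section 2 gives the framework. Section 3 exhibits the failure of sup-norm convergence and explains what replaces it. Section 4 contains the main theorem and examples, and Section 5 treats model selection. All proofs are in Section 6.

## 2 Framework

Let $\xi_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $\xi=(X,Y)\sim P$, with $n\ge2$. The variable $X$ has law $P^X$ on $\mathcal X$, and we fix a regular conditional law of $\xi$ given $X$. For $s:\mathcal X\to\mathbb R^k$ and $z=(x,y)$, we consider contrasts of the form
$$Ks(z)=\gamma(z,s(x))+\int\phi(x',s(x'))\,dP^X(x').$$
In regression, $\phi=0$. The integral accommodates the normalizing term in density estimation. All functions are measurable, $|\cdot|$ is the Euclidean norm, and $A\ge2$ is a constant.

**(Ac)** For all $z$ and $x$, the function $\gamma(z,\cdot)$ is convex and $A$-Lipschitz, and $\phi(x,\cdot)$ is finite and convex.

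Let $s_*$ be the target, with $\phi(\cdot,s_*)$ integrable. Its conditional excess risk is
$$\Gamma(x,t)=\mathbb E\big[\gamma(\xi,s_*(x)+t)-\gamma(\xi,s_*(x))\mid X=x\big]+\phi(x,s_*(x)+t)-\phi(x,s_*(x)).$$

**(Ar)** We have $|s_*|\le A$. There are symmetric matrices $W(x)$ with spectrum in $[1/A,A]$, and a nondecreasing function $\omega:[0,\infty)\to[0,\infty]$ with $\omega(0+)=0$, such that for all $x$ and $t$,
$$\big|\Gamma(x,t)-\tfrac12\,t\cdot W(x)t\big|\le\omega(|t|)\,|t|^2 .$$
Moreover, $\ln(1+\Gamma(x,\cdot))$ is $A$-Lipschitz.

The expansion and convexity imply $\Gamma\ge0$, so the last requirement is automatic when $\phi=0$. The excess risk of $s$ is
$$\ell(s_*,s)=P(Ks-Ks_*)=\mathbb E\,\Gamma\big(X,s(X)-s_*(X)\big).$$

We set $\langle u,v\rangle=\mathbb E[u(X)\cdot W(X)v(X)]$, with associated norm $\|\cdot\|_2$. A *model* $M$ is a linear space of bounded functions, of finite dimension $D_M\ge1$, on which $\|\cdot\|_2$ is a norm. The risk is convex and coercive on $M$. We fix a minimizer $s_M$ and write $\ell_M=\ell(s_*,s_M)$. Any minimizer of $P_n(Ks)$ over $M$ is denoted by $s_n$ or $s_n(M)$.

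## 3 The problem of convergence in sup-norm

One linear constraint on a regular histogram model is enough to destroy consistency.

**Proposition 1** *Let $D=\lfloor n^\beta\rfloor$ with $4/5<\beta<1$, and let $m=n/(D+1)$. Let $X$ be uniform on $\{0,\dots,D\}$ and let $Y=e^{8U}-1$, where $U$ is uniform on $[-1/2,1/2]$ and independent of $X$. Take $\gamma(z,t)=|y-t|$, $\phi=0$ and*
$$M=\Big\{s\ ;\ s(0)=\frac1{3m}\sum_{j=1}^Ds(j)\Big\}.$$
*Then (**Ac**) and (**Ar**) hold, and $s_*=s_M=0$. With probability tending to one, every empirical minimizer satisfies*
$$\|s_n-s_M\|_\infty\ge\frac{D^3}{3n^2}\to\infty\qquad\text{and}\qquad\|s_n-s_M\|_2\ge\frac{D^{5/2}}{9n^2}\to\infty .$$

Theorem 2 below nevertheless shows that both excess risks are equivalent to $2D/n$ in this example.

The explanation is that the *linearization* $L$ of the estimator is small at almost every point, even when the estimator is not. As a result, the risk is approximately quadratic in the direction $L$ from every base point. After a truncation of the contrast, the empirical risk behaves like the true risk translated by $L$ and lowered by $\|L\|_2^2/2$. This determines the empirical excess risk. A second argument, applied to $s_n-s_M-L$, shows that the truncated part contributes little to the true excess risk.

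The proof borrows several ideas. Localization by convexity goes back at least to Pollard [19]. The reduction of a nonlinear process to a linear one by contraction follows Talagrand's work on subspaces of $L_1$ [25]. Offset processes appear in [13], and the functional $\min(|t|,t^2)$ is used for quantile estimation in [15].

## 4 Results

### 4.1 Leverage and complexity of a model

Let $(\varphi_j)_{j=1}^{D_M}$ be an orthonormal basis of $M$, and let $\psi(z)$ be a measurable subgradient of $\gamma(z,\cdot)$ at $s_*(x)$. Define
$$\Lambda_M(x)=\sum_j\varphi_j(x)\cdot W(x)\varphi_j(x),\qquad B_M=\sup_x\Lambda_M(x),\qquad \mathcal C_M=\sum_j\operatorname{Var}\big(\psi(\xi)\cdot\varphi_j(X)\big).$$
These quantities do not depend on the basis. We call $B_M$ the leverage of $M$. The complexity $\mathcal C_M$ is Takeuchi's trace [24], evaluated at the target. We have $B_M\ge\mathbb E\Lambda_M(X)=D_M$ and $\mathcal C_M\le A^3D_M$.

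Replacing $W$ by the identity changes $B_M$ by a factor of at most $A^2$. Thus, for $k=1$, the condition $B_M=O(D_M)$ means that
$$\|u\|_\infty\le C\sqrt{D_M}\,\|u\|_{L_2(P^X)}\quad\text{for all }u\in M .$$
This is boundedness of the index introduced by Birgé and Massart [5]. It holds for every model with a localized basis, and so for all the models of [20]. It also holds for every model with a uniformly bounded orthonormal basis, such as the span of an arbitrary set of Fourier or Walsh functions. It is preserved by changes of design density that are bounded above and below.

### 4.2 A structural theorem

**Theorem 2** *Assume (**Ac**) and (**Ar**), and let $\varepsilon,\alpha>0$. There are $c,C>0$, depending only on $\varepsilon,\alpha,A,k$ and $\omega$, with the following property. If $M$ is a model with*
$$B_M\le c\,\frac n{\ln n},$$
*then with probability at least $1-n^{-\alpha}$ the empirical risk has a minimizer on $M$, and every minimizer satisfies*
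$$\Big|P(Ks_n-Ks_M)-\frac{\mathcal C_M}{2n}\Big|+\Big|P_n(Ks_M-Ks_n)-\frac{\mathcal C_M}{2n}\Big|\le\varepsilon\Big(\ell_M+\frac{D_M}n\Big)+C\,\frac{\ln n}n. \tag{1}$$

In particular, the two excess risks are equivalent when $B_M=o(n/\ln n)$, $\mathcal C_M\asymp D_M\gg\ln n$ and $\ell_M=O(D_M/n)$. When the bias is much larger, both are negligible compared with it, which suffices for model selection.

The bias term disappears if regularity is assumed at the projection. Suppose that $\phi=0$, that $|s_M|\le A$, and that the conditional risk has at $s_M$ the expansion of (**Ar**) with an additional linear term $q(x)\cdot t$. Optimality of $s_M$ gives $\mathbb E[q(X)\cdot s(X)]=0$ on $M$. Taking $\phi(x,t)=-q(x)\cdot t$ then leaves the contrast unchanged on $M$ and makes $s_M$ the target. So (1) holds without $\ell_M$, with $\mathcal C_M$ evaluated at $s_M$.

The order of the leverage condition is optimal, and the Lipschitz condition cannot be dropped.

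**Proposition 3** *(i) Consider logistic regression with $s_*=0$ on $D=\lfloor n/\ln n\rfloor$ equiprobable cells, so that $B_M=D$. With probability tending to one, there is no empirical minimizer.*

*(ii) Consider Poisson regression, $\gamma(z,t)=e^t-yt$, and let $D=\lfloor n^\beta\rfloor$ with $2/3<\beta<1$. There are laws satisfying (**Ar**) and models of dimension $D$, with $s_*\in M$ and $B_M\le2D$, for which $P_n(Ks_M-Ks_n)=O_{\mathbb P}(D/n)$ while $P(Ks_n-Ks_M)\to\infty$ in probability.*

### 4.3 Examples

In each example we assume that $s_*$ is bounded, and we take $A$ large enough.

#### 4.3.1 Quantile and Huber regression

Let $\gamma(z,t)=(y-t)(q-\mathbf 1_{y<t})$, with $0<q<1$, and let $s_*$ be the conditional $q$-quantile. Assumption (**Ar**) holds with $W(x)=f(s_*(x)\mid x)$ if the conditional densities $f(\cdot\mid x)$ are equicontinuous at $s_*(x)$ and bounded above and below there. The noise may be heteroscedastic and need not have any moment. We have $\mathcal C_M\asymp D_M$. If $W$ is a constant $f_0$, then $\mathcal C_M=q(1-q)D_M/f_0$.

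For Huber's loss with threshold $a$, we have $W(x)=\mathbb P(|Y-s_*(x)|\le a\mid X=x)$. It suffices that $W$ be bounded below and that the conditional densities be uniformly bounded.

#### 4.3.2 Logistic and multinomial regression

For $y\in\{0,\dots,k\}$, let $\gamma(z,t)=\ln(1+\sum_{l=1}^ke^{t_l})-t_y$, with $t_0=0$. Let $s_*$ be the true vector of log-odds. Both assumptions hold. The information identity gives $\mathcal C_M=D_M$ for every model, whether or not it contains $s_*$.

#### 4.3.3 Exponential families

Let $X$ have density $e^{s_*}$ with respect to a probability measure $\mu$. Take $\gamma(z,t)=-t$ and $\phi(x,t)=e^{t-s_*(x)}$, so that
$$Ks(x)=-s(x)+\int e^s\,d\mu .$$
Then $\Gamma(x,t)=e^t-1-t$, and both assumptions hold. If $M$ contains the constants, $e^{s_n}$ is the maximum likelihood estimator in the exponential family generated by $M$. In that case $\ell(s_*,s_n)$ is its Kullback–Leibler loss and $\mathcal C_M=D_M-1$. For trigonometric families, Theorem 2 gives the first-order value of this loss for $\ln n\ll D_M\ll n/\ln n$, whereas [4] gives its order for $D_M=o(\sqrt n)$.

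## 5 Application to optimal model selection and the slope heuristics

### 5.1 Model selection framework

Given a collection of models $\mathcal M_n$ and a possibly random penalty, let
$$\widehat M\in\arg\min_{M\in\mathcal M_n}\big\{P_n(Ks_n(M))+\operatorname{pen}(M)\big\}.$$
We set
$$\operatorname{pen}_{\min}(M)=\frac{\mathcal C_M}{2n},\qquad r_M=\ell_M+\operatorname{pen}_{\min}(M).$$

Arlot and Massart state their conjecture with the mean of the empirical excess risk as the minimal penalty. Suppose that $\phi=0$, $\gamma\ge0$ and $P(Ks_*)^2\le A$. Then $P_n(Ks_M)-\inf_MP_n(Ks)$ lies between $0$ and $P_n(Ks_M)$, whose $L_2$ norm is $O(n)$ by (18) below. Theorem 2 with $\alpha=4$ and the Cauchy–Schwarz inequality show that its mean equals $\operatorname{pen}_{\min}(M)$ up to an error of the form (1). The two formulations then agree.

**Set of assumptions (SA).** Assumptions (**Ac**) and (**Ar**) hold with $A,k,\omega$ independent of $n$, together with:

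**(P1)** $\operatorname{Card}(\mathcal M_n)\le n^A$.

**(P2)** $B_M\le AD_M$ and $\mathcal C_M\ge D_M/A$ for every $M\in\mathcal M_n$.

**(P3)** $\max_{M\in\mathcal M_n}D_M=o(n/\ln n)$.

### 5.2 Results

The first theorem shows that a penalty below $\operatorname{pen}_{\min}$ overfits.

**Theorem 4** *Assume (**SA**) and let $\tau\in(0,1)$. Let $M_1\in\mathcal M_n$ satisfy $n\ell_{M_1}+(\ln n)^2=o(D_{M_1})$. For $n$ large, with probability at least $1-n^{-2}$, every nonnegative penalty with $\operatorname{pen}(M_1)\le(1-\tau)\operatorname{pen}_{\min}(M_1)$ gives*
$$D_{\widehat M}\ge\frac{\tau}{2A^4}D_{M_1}\qquad\text{and}\qquad\ell\big(s_*,s_n(\widehat M)\big)\ge\frac\tau2\operatorname{pen}_{\min}(M_1).$$

The second shows that twice the minimal penalty is optimal. It requires no assumption on the decay of the bias.

**Theorem 5** *Assume (**SA**), and let $\tau\in[0,1)$ and $\varepsilon>0$. There is a constant $C$ such that, for $n$ large, the following holds with probability at least $1-n^{-2}$. Whenever a penalty and a number $\varrho\ge0$ satisfy*
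$$|\operatorname{pen}(M)-2\operatorname{pen}_{\min}(M)|\le\tau r_M+\varrho\quad\text{for all }M\in\mathcal M_n,$$
*we have*
$$\ell\big(s_*,s_n(\widehat M)\big)\le\Big(\frac{1+\tau}{1-\tau}+\varepsilon\Big)\min_{M\in\mathcal M_n}\ell\big(s_*,s_n(M)\big)+C\Big(\varrho+\frac{(\ln n)^2}n\Big). \tag{2}$$

Call a penalty *optimal* if, for every $\varepsilon>0$, inequality (2) holds with $\tau=\varrho=0$, for some $C$, with probability $1-O(n^{-2})$. The following penalties are computed from the data.

**Corollary 6** *Assume (**SA**).*

*(i) In the examples of Sections 4.3.2 and 4.3.3, Akaike's penalty $D_M/n$ is optimal.*

*(ii) Suppose that $\operatorname{pen}_{\min}(M)=\kappa_*D_M/n$ with $\kappa_*$ unknown, as in quantile or Huber regression with noise independent of $X$. Let $M_1$ be as in Theorem 4. Suppose that a threshold $D_{\rm thr}$ and some $M_0\in\mathcal M_n$ satisfy*
$$nr_{M_0}+(\ln n)^2\ll D_{\rm thr}\ll D_{M_1}.$$
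*Let $\widehat\kappa$ be the infimum of those $\kappa\ge0$ for which the penalty $\kappa D_M/n$ selects a dimension at most $D_{\rm thr}$. Then $\widehat\kappa/\kappa_*\to1$ in probability, and $2\widehat\kappa D_M/n$ is optimal.*

*(iii) Let $n$ be even, let $P'_n$ and $P''_n$ be the empirical measures of the two halves of the sample, and let $s'_n(M)$ minimize $P'_n(Ks)$ over $M$. With no further assumption, the penalty $\frac12(P''_n-P'_n)(Ks'_n(M))$ is optimal.*

The procedure in (ii) is the calibration algorithm of [6, 3]. In quantile regression it avoids estimating the noise density. The penalty in (iii) is a hold-out version of Arlot's $V$-fold penalty [1], and it adapts to heteroscedasticity.

These results concern polynomial collections and contrasts satisfying (**Ac**) and (**Ar**). They do not cover the 0–1 and hinge losses, which are not regular in this sense, or the least-squares regression contrast of [20], which is not Lipschitz.

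## 6 Proofs

### 6.1 Preliminary lemmas

In Sections 6.1–6.3 we assume that $W$ is the identity. This is achieved by replacing each $s$ by $W^{1/2}s$, which changes only $A$ and $\omega$. We write $D=D_M$, $B=B_M$ and
$$\theta=\frac{B\ln n}{n}.$$
Since $B\ge1$, small $\theta$ forces large $n$. For a function $\Phi(z,t)$ and $f:\mathcal X\to\mathbb R^k$, we write $\Phi(f)$ for $z\mapsto\Phi(z,f(x))$.

We use two known inequalities. By continuity, all suprema below reduce to countable ones.

*Talagrand's inequality* [8, 10]. Suppose that all $f$ in a class satisfy $|f|\le U$ and $Pf^2\le\sigma^2$, and let $Z=\sup_f|(P_n-P)f|$. For $y>0$, with probability at least $1-2e^{-y}$,
$$|Z-\mathbb EZ|\le C\sqrt{(\sigma^2+U\,\mathbb EZ)\,y/n}+CUy/n, \tag{3}$$
where $C$ is universal.

*Vector contraction* [16]. Let the $F_i$ be real valued and the $G_i$ be $\mathbb R^k$-valued, with $|F_i(u)-F_i(u')|\le|G_i(u)-G_i(u')|$ for all $u,u'$. If the $\epsilon_i$ are independent uniform signs and the $\boldsymbol\epsilon_i$ are independent and uniform on $\{-1,1\}^k$, then
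$$\mathbb E\sup_u\sum_i\epsilon_iF_i(u)\le\sqrt2\,\mathbb E\sup_u\sum_i\boldsymbol\epsilon_i\cdot G_i(u). \tag{4}$$

For $\delta\in(0,1]$, set $h_\delta(t)=|t|\min(|t|,\delta)$ and $H_\delta(u)=Ph_\delta(u)$. One checks directly that
$$h_\delta(t+t')\le4h_\delta(t)+4h_\delta(t'),\qquad |a||t|\le\lambda h_\delta(t)+\frac{|a|^2}{4\lambda}\quad\text{if }|a|\le\lambda\delta. \tag{5}$$
For $u\in M$ we have $\|u\|_\infty\le\sqrt B\|u\|_2$ and $\|u\|_2^2\le H_\delta(u)(1+\|u\|_\infty/\delta)$. Hence
$$\|u\|_2\le\sqrt{H_\delta(u)}+\sqrt B\,H_\delta(u)/\delta. \tag{6}$$

**Lemma 7** *Let $(X_i,\zeta_i)$ be i.i.d., with $\zeta_i\in\mathbb R^k$ and $|\zeta_i|\le4A\sqrt k$. Set $L=\sum_j(P_n-P)(\zeta\cdot\varphi_j)\,\varphi_j$. Let $\eta,\beta>0$. If $\theta$ is small enough, depending on $\eta,\beta,A,k$, then for every $x$ and $i$,*
$$\mathbb E\big[e^{\beta|L(x)|}\mathbf 1_{|L(x)|>\eta}\big]\le n^{-\beta}\qquad\text{and}\qquad\mathbb P(|L(X_i)|>\eta)\le n^{-\beta}.$$

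**Proof.** We may assume $\eta\le1$. The $l$-th coordinate of $L(x)$ is $(P_n-P)(\zeta\cdot u)$, where $u=\sum_j\varphi_{j,l}(x)\varphi_j$. This function satisfies $\|u\|_2^2\le B$ and $\|u\|_\infty\le B$. Bernstein's inequality gives, for $t\ge\eta/2$,
$$\mathbb P(|L(x)|>t)\le2k\exp(-c_0\eta t\,n/B)=2k\,n^{-c_0\eta t/\theta},$$
with $c_0=c_0(A,k)>0$. Integrating this bound proves the first claim.

For the second, condition on $(X_i,\zeta_i)$. The $i$-th summand of $L(X_i)$ is $O(B/n)$, hence at most $\eta/2$ in norm. The sum of the other terms obeys the same tail bound. ■

In the next lemma it is important that $C$ depends on neither $\lambda$ nor $\delta$.

**Lemma 8** *Suppose that $\Phi(z,0)=0$ and that $\Phi(z,\cdot)$ is $V(z)$-Lipschitz, with $V\le4A$. Set $v=P(V^2\Lambda_M)$. Let $\lambda,\alpha>0$ and $\delta\in(0,1]$. If $\theta$ is small enough, depending on $\lambda,\delta,\alpha,A,k$, then with probability at least $1-n^{-\alpha}$,*
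$$|(P_n-P)\Phi(u)|\le\lambda H_\delta(u)+C\,\frac{v+\ln n}{\lambda n}\qquad\text{for all }u\in M\text{ with }\|u\|_2\le n,$$
*where $C=C(A,k,\alpha)$.*

**Proof.** For $r>0$, let $Z_r$ be the supremum of $|(P_n-P)\Phi(u)|$ over $\{u\in M\ ;\ H_\delta(u)\le r\}$. By (6), on this set
$$\|u\|_2\le\sigma_r:=\sqrt r+\sqrt B\,r/\delta .$$
The set contains $0$, so symmetrization and (4) give
$$\mathbb EZ_r\le4\sqrt2\;\mathbb E\sup_{H_\delta(u)\le r}\langle L,u\rangle,$$
where $L$ is the statistic of Lemma 7 for $\zeta_i=V(\xi_i)\boldsymbol\epsilon_i$. It satisfies $\mathbb E\|L\|_2^2=v/n$.

Put $\lambda'=\lambda/100$. By (5),
$$\langle L,u\rangle\le\lambda'r+\frac{\|L\|_2^2}{4\lambda'}+\sigma_r\big\|L\mathbf 1_{|L|>\lambda'\delta}\big\|_2 .$$
By Lemma 7 with $\beta=2$, the last norm has expectation at most $1/n$. Now apply (3) with $\sigma=4A\sigma_r$, $U=4A\sqrt B\sigma_r$ and $y=(\alpha+2)\ln n$. For $\theta\le1$, with probability at least $1-2n^{-\alpha-2}$,
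$$Z_r\le\frac{\lambda r}8+\frac{Cv}{\lambda n}+C\sigma_r\sqrt{\frac{\ln n}n}.$$
Since $\sigma_r\sqrt{\ln n/n}=\sqrt{r\ln n/n}+\sqrt\theta\,r/\delta$, for small $\theta$ this yields
$$Z_r\le\frac{\lambda r}2+C\,\frac{v+\ln n}{\lambda n}.$$

If $\|u\|_2\le n$, then $H_\delta(u)\le n$. Take a union bound over $r=2^j/(\lambda^2n)$, $j\ge0$, up to the first value exceeding $n$. There are at most $n$ such values when $n$ is large. For each $u$, use the smallest of them that is at least $H_\delta(u)$. ■

### 6.2 Proof of Theorem 2

Fix $\varepsilon\le1/64$. Choose $\delta\in(0,\varepsilon^2]$ with $\omega(2\sqrt k\,\delta)\le\varepsilon^2$, and set
$$\eta=\varepsilon^2\delta^2,\qquad b=s_M-s_*,\qquad T=\ell_M+\frac Dn+\frac{\ln n}{\varepsilon^2n}.$$
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $A,k,\alpha$. We take $\theta$ small in terms of these quantities and of $\varepsilon,\delta$. Since $\ell_M\le\ell(s_*,0)\le e^{A^2}$, we have $T=O(1)$.

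We work on the intersection of a fixed number of events, each of probability at least $1-2n^{-\alpha}$. We show that both excess risks equal $\mathcal C_M/(2n)+O(\sqrt\varepsilon\,T)$ there. Renaming $\varepsilon$ and increasing $\alpha$ by one then proves the theorem.

**Step 1: the linearization.** Let
$$L=-\sum_j(P_n-P)(\psi\cdot\varphi_j)\,\varphi_j,\qquad g=L\mathbf 1_{|L|\le\eta},\qquad g'=L-g .$$
Then $\langle L,u\rangle=-(P_n-P)(\psi\cdot u)$ for $u\in M$, and $\mathbb E\|L\|_2^2=\mathcal C_M/n\le A^2D/n$.

Apply (3) to $Z=\|L\|_2$, with $\sigma=A$, $U=A\sqrt B$ and $y=\alpha\ln n$. This gives
$$(Z-\mathbb EZ)^2\le C\,\frac{\ln n+\sqrt\theta\,D}{n}=O(\varepsilon^2T).$$
Integrating (3) gives the same bound for $\operatorname{Var}Z$. Therefore
$$\|L\|_2^2=\mathcal C_M/n+O(\varepsilon T)=O(T). \tag{7}$$

By Lemma 7, Fubini's theorem and Markov's inequality, we may also assume that
$$\max_i|L(X_i)|\le\eta,\qquad P\big[(1+\Gamma(b))\,e^{A|L|}\mathbf 1_{|L|>\eta}\big]\le n^{-4}. \tag{8}$$
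In particular, $\|g'\|_2\le n^{-2}$.

**Step 2: truncation of the contrast.** The remainder
$$R(z,t)=\gamma(z,s_*(x)+t)-\gamma(z,s_*(x))-\psi(z)\cdot t$$
is nonnegative, convex and $2A$-Lipschitz. The function $\Xi(x,t)=\Gamma(x,t)-\mathbb E[R(\xi,t)\mid X=x]$ is an increment of $\phi$ plus a linear term, so it is convex. It vanishes at $0$ and is at most $\Gamma(x,t)$, which is $O(|t|^2)$ near $0$. Letting $\lambda\downarrow0$ in $\Xi(x,t)\ge-\Xi(x,-\lambda t)/\lambda$ shows that $\Xi\ge0$.

Let $S=\{x\ ;\ |b(x)|>\delta/2\}$. Define
$$V(z)=\begin{cases}2A,&x\in S,\\ \min\big\{2A,\ \delta^{-1}\max_{|t|\le2\delta}R(z,t)\big\},&x\notin S,\end{cases}$$
$$\widetilde R(z,t)=\inf_{t'}\big\{R(z,t')+V(z)|t-t'|\big\},\qquad J=R-\widetilde R .$$
The function $\widetilde R(z,\cdot)$ is convex and $V(z)$-Lipschitz. It equals $R(z,\cdot)$ wherever the latter has a subgradient of norm at most $V(z)$. If $p\neq0$ is a subgradient at a point $t$ with $|t|\le\delta$, then $|p|\le2A$ and $\delta|p|\le R(z,t+\delta p/|p|)$, so $|p|\le V(z)$. Consequently $J$ is nonnegative and $4A$-Lipschitz, and
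$$J(z,t)=0\quad\text{if }x\in S\text{ or }|t|\le\delta. \tag{9}$$

Set $\widetilde\Gamma=\Gamma-\mathbb E[J\mid X]=\mathbb E[\widetilde R\mid X]+\Xi$. This function is convex in $t$. It agrees with $\Gamma$ when $|t|\le\delta$, and also when $|t-b(x)|\le\delta/2$. By (**Ar**) and convexity,
$$\Gamma\ge\widetilde\Gamma\ge h_\delta/4. \tag{10}$$
In particular, $P^X(S)\le16\ell_M/\delta^2$.

A convex function on a cube attains its maximum at a vertex. So for $x\notin S$,
$$\mathbb E[V^2\mid X=x]\le\frac{2A}{\delta}\sum_{t\in\{-2\delta,2\delta\}^k}\Gamma(x,t)\le C\delta .$$
It follows that
$$\frac{P(V^2\Lambda_M)}n\le C\delta\frac Dn+C\frac Bn\frac{\ell_M}{\delta^2}=O(\varepsilon^2T).$$

For $u\in M$, let $G(u)=P_n(K(s_M+u)-Ks_M)$. Since $J(b)=0$, we have the exact identity
$$G(u)=P\widetilde\Gamma(b+u)-\ell_M-\langle L,u\rangle+P_nJ(b+u)+(P_n-P)\big(\widetilde R(b+u)-\widetilde R(b)\big).$$
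Apply Lemma 8 with $\lambda=\varepsilon$ to the last term. For all $u\in M$ with $\|u\|_2\le n$,
$$\Big|G(u)-\big[P\widetilde\Gamma(b+u)-\ell_M-\langle L,u\rangle+P_nJ(b+u)\big]\Big|\le\varepsilon H_\delta(u)+C\varepsilon T. \tag{11}$$

**Step 3: a first localization.** Lemma 8, applied to $\Phi(z,t)=\psi(z)\cdot t$, gives $|\langle L,u\rangle|\le H_\delta(u)/64+CT$. By (5) and (10),
$$H_\delta(u)\le16\big(P\widetilde\Gamma(b+u)+\ell_M\big).$$
Since $J\ge0$, inequality (11) implies $G(u)\ge\frac12P\widetilde\Gamma(b+u)-CT$ for $\|u\|_2\le n$. If in addition $G(u)\le0$, then
$$P\widetilde\Gamma(b+u)=O(T),\qquad H_\delta(u)=O(T),\qquad\|u\|_2\le\sqrt n, \tag{12}$$
where the last bound follows from (6) for small $\theta$.

The set $\{G\le0\}$ is convex, contains $0$, and does not meet the sphere $\|u\|_2=n$. It therefore lies inside that sphere. Hence $G$ has a minimizer, and every minimizer $\hat u=s_n-s_M$ satisfies (12).

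**Step 4: small shifts are quadratic from every base point.** We claim that for all $x$, all $t\in\mathbb R^k$ and all $|a|\le\eta$,
$$\big|\widetilde\Gamma(x,t+a)-\widetilde\Gamma(x,t)-t\cdot a-\tfrac12|a|^2\big|\le C\varepsilon^2\big(\widetilde\Gamma(x,t)+|a|^2\big). \tag{13}$$
For $|t|\le\delta/2$, this follows from the expansion in (**Ar**) and from (10).

Suppose that $|t|>\delta/2$. The Lipschitz properties of $\ln(1+\Gamma)$ and of $J$ bound the left-hand side by $C\eta(1+|t|+\Gamma(x,t))$. We have $\Gamma\le\widetilde\Gamma+4A|t|$, and (10) gives $1+|t|\le24\widetilde\Gamma(x,t)/\delta^2$. Since $\eta=\varepsilon^2\delta^2$, this proves (13).

Let $d(x,t)$ be the directional derivative of $\Gamma(x,\cdot)$ at $b(x)$ in the direction $t$. It is also the directional derivative of $\widetilde\Gamma(x,\cdot)$ there. It is sublinear in $t$, and $|d(x,t)|\le A(1+\Gamma(x,b(x)))|t|$. Optimality of $s_M$ gives $Pd(u)\ge0$ for all $u\in M$. Since $L=g+g'$ belongs to $M$, sublinearity and (8) give
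$$Pd(u\pm g)\ge Pd(u\pm L)-Pd(\pm g')\ge-n^{-4},\qquad u\in M. \tag{14}$$

For $|t|\le\eta$, bound $d$ by the difference quotient with step $\varepsilon$ and apply (13) with $a=\varepsilon t$. This gives
$$d(x,t)\le b(x)\cdot t+C\varepsilon\big(\Gamma(x,b(x))+|t|^2\big).$$
We draw two consequences. First, taking $t=\pm g(x)$ and using (14) with $u=0$,
$$\langle b,g\rangle=O(\varepsilon T). \tag{15}$$
Second, let $\Delta(x,t)=\widetilde\Gamma(x,b(x)+t)-\widetilde\Gamma(x,b(x))-d(x,t)$, which is nonnegative. Then, for every $t$,
$$h_{\varepsilon\eta}(t)\le2\Delta(x,t)+C\varepsilon\big(\Gamma(x,b(x))+h_\delta(t)\big). \tag{16}$$
For $|t|\le\eta$, this follows from the bound on $d$ and from (13). For $|t|>\eta$, it holds because $h_{\varepsilon\eta}(t)\le\varepsilon h_\delta(t)$.

**Step 5: the empirical excess risk.** By (8) and (9), $P_nJ(b+L)=0$. Also, $\Gamma(b+L)\le(1+\Gamma(b))e^{A|L|}$, so (8) gives $P\widetilde\Gamma(b+L)\le P\widetilde\Gamma(b+g)+n^{-4}$. Combining this with (11), (13) and (15), we obtain
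$$G(\hat u)\le G(L)\le-\tfrac12\|L\|_2^2+O(\varepsilon T).$$

Next, integrate (13) with $t=(b+\hat u)(x)$ and $a=-g(x)$. Using (12), (15) and $|\langle g',\hat u\rangle|\le n^{-3/2}$, we get
$$P\widetilde\Gamma(b+\hat u)-\langle L,\hat u\rangle=P\widetilde\Gamma(b+\hat u-g)-\tfrac12\|L\|_2^2+O(\varepsilon T).$$
By (14), $P\widetilde\Gamma(b+\hat u-g)-\ell_M\ge P\Delta(\hat u-g)-n^{-4}$. Thus (11) gives
$$G(\hat u)\ge-\tfrac12\|L\|_2^2+P\Delta(\hat u-g)+P_nJ(b+\hat u)-O(\varepsilon T).$$
Both $\Delta$ and $J$ are nonnegative. Comparing the two bounds on $G(\hat u)$ therefore yields
$$G(\hat u)=-\tfrac12\|L\|_2^2+O(\varepsilon T),\qquad P\Delta(\hat u-g)+P_nJ(b+\hat u)=O(\varepsilon T). \tag{17}$$
With (7), this proves the claim for $P_n(Ks_M-Ks_n)=-G(\hat u)$.

**Step 6: the true excess risk.** Let $w=\hat u-L$, which belongs to $M$. Since $P\Gamma(f)=P\widetilde\Gamma(f)+PJ(f)$, relations (11) and (17) give
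$$P(Ks_n-Ks_M)=\tfrac12\|L\|_2^2+\langle L,w\rangle+PJ(b+\hat u)+O(\varepsilon T).$$
It remains to bound the two middle terms.

By (5), (7) and (12), both $H_\delta(w)$ and $H_\delta(\hat u-g)$ are $O(T)$, and $\|w\|_2\le n$. By (16) and (17), $H_{\varepsilon\eta}(\hat u-g)=O(\varepsilon T)$. Since $w=\hat u-g-g'$, it follows that
$$H_{\varepsilon\eta}(w)=O(\varepsilon T).$$

Apply Lemma 8, with threshold $\varepsilon\eta$ and $\lambda=\varepsilon^{-1/2}$, to the two deterministic functions
$$\Phi_1(z,t)=\psi(z)\cdot t,\qquad\Phi_2(z,t)=\min_{|a|\le\eta}J(z,b(x)+t+a).$$
Both vanish at $t=0$ and are $4A$-Lipschitz. For $j=1,2$ we obtain
$$|(P_n-P)\Phi_j(w)|\le\varepsilon^{-1/2}H_{\varepsilon\eta}(w)+C\sqrt\varepsilon\,\frac{D+\ln n}n=O(\sqrt\varepsilon\,T).$$
For $j=1$, this bounds $|\langle L,w\rangle|$. For $j=2$, the bound $|L(X_i)|\le\eta$ gives $P_n\Phi_2(w)\le P_nJ(b+\hat u)=O(\varepsilon T)$. Hence $P\Phi_2(w)=O(\sqrt\varepsilon\,T)$.

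Finally, (9) shows that $J(b+w+g)$ vanishes where $|w|\le\delta/4$. Elsewhere it is at most $\Phi_2(w)+8A\eta$. Therefore
$$PJ(b+\hat u)\le P\Phi_2(w)+8A\eta\,\frac{16H_\delta(w)}{\delta^2}+4A\|g'\|_2=O(\sqrt\varepsilon\,T).$$
Together with (7), this completes the proof. ■

### 6.3 Proofs of the model selection results

Constants may now also depend on $\omega$.

**Lemma 9** *Assume (**SA**) and let $\varepsilon,\alpha>0$. There is $C_\varepsilon$ such that, for $n$ large, each $M\in\mathcal M_n$ and each fixed $s\in M$ satisfy, with probability at least $1-2n^{-\alpha}$,*
$$|(P_n-P)(Ks-Ks_*)|\le\varepsilon\Big(\ell(s_*,s)+\frac{D_M}n\Big)+C_\varepsilon\frac{(\ln n)^2}n .$$

**Proof.** Put $f=s-s_*$ and $\ell=\ell(s_*,s)$. By (**Ar**) and convexity, $H_1(f)\le C\ell$. The orthogonal projection $\Pi$ onto $M$ satisfies
$$\|\Pi F\|_\infty\le\min\big(\sqrt B\|F\|_2,\ B\,P|F|\big).$$
Writing $s=\Pi(s_*+f\mathbf 1_{|f|\le1})+\Pi(f\mathbf 1_{|f|>1})$, we get
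$$1+\|f\|_\infty\le C(\sqrt B+B\ell). \tag{18}$$

The random part of $Ks-Ks_*$ is bounded by $A|f|$, and $\|f\|_2^2\le C\ell(1+\|f\|_\infty)$. Bernstein's inequality therefore bounds the deviation by
$$\frac\varepsilon2\ell+\frac C\varepsilon(1+\|f\|_\infty)\frac{\ln n}n\le\frac\varepsilon2\ell+\frac C\varepsilon\Big(\frac{\sqrt{D_M}\ln n}n+\theta\ell\Big).$$
Since $\theta\to0$ uniformly over $\mathcal M_n$, the lemma follows from the arithmetic–geometric mean inequality. ■

Write $\pi_M=\operatorname{pen}_{\min}(M)$. By (**P2**), $D_M/n\le2A\pi_M$. Fix $\varepsilon'>0$. Theorem 2, Lemma 9 and a union bound show that, for $n$ large and with probability at least $1-n^{-2}$, every $M\in\mathcal M_n$ satisfies
$$\big|\ell(s_*,s_n(M))-r_M\big|+\big|P_n(Ks_n(M)-Ks_*)-(\ell_M-\pi_M)\big|\le\varepsilon'r_M+\varrho_n, \tag{19}$$
where $\varrho_n=C_{\varepsilon'}(\ln n)^2/n$. This event does not depend on the penalty. The selected model minimizes
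$$\operatorname{crit}(M)=P_n(Ks_n(M)-Ks_*)+\operatorname{pen}(M).$$

**Proof of Theorem 4.** Take $\varepsilon'=\tau/10$. By assumption, $\ell_{M_1}+\varrho_n=o(\pi_{M_1})$. So (19) gives
$$-1.1\,\pi_{\widehat M}-\varrho_n\le\operatorname{crit}(\widehat M)\le\operatorname{crit}(M_1)\le-(0.9\tau-o(1))\,\pi_{M_1}.$$
Thus $\pi_{\widehat M}\ge0.8\,\tau\pi_{M_1}$ for $n$ large. The bound on the dimension follows from $D_M/A\le\mathcal C_M\le A^3D_M$, with the original value of $A$. The bound on the risk follows from (19). ■

**Proof of Theorem 5.** By (19), $|\operatorname{crit}(M)-r_M|\le(\tau+\varepsilon')r_M+\varrho+\varrho_n$. Hence, for every $M$,
$$(1-\tau-\varepsilon')\,r_{\widehat M}\le(1+\tau+\varepsilon')\,r_M+2\varrho+2\varrho_n. \tag{20}$$
Use (19) to replace $r_{\widehat M}$ and $r_M$ by the corresponding excess risks, and take $\varepsilon'$ small enough. ■

**Proof of Corollary 6.** (i) Here $D_M/n$ equals $2\pi_M$, up to a term that does not depend on $M$. Apply Theorem 5.

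(ii) Fix $\tau\in(0,1/2)$. By Theorem 4, every $\kappa\le(1-\tau)\kappa_*$ selects a dimension larger than $D_{\rm thr}$. For $\kappa=(1+\tau)\kappa_*$, inequality (20) holds with $1-\tau$ in place of $\tau$ and with $\varrho=0$. Taking $M=M_0$ shows that the selected dimension is $O(nr_{M_0}+(\ln n)^2)$, hence smaller than $D_{\rm thr}$. So $|\widehat\kappa/\kappa_*-1|\le\tau$ with probability $1-O(n^{-2})$. Theorem 5 then applies with $2\tau$ in place of $\tau$, and $\tau$ is arbitrary.

(iii) Write $F_M=Ks'_n(M)-Ks_*$. Up to a term that does not depend on $M$, twice the penalty equals
$$(P''_n-P)F_M+PF_M-P'_nF_M .$$
Apply (19) to the first half of the sample. It gives $PF_M=\ell_M+2\pi_M$ and $P'_nF_M=\ell_M-2\pi_M$, up to errors $O(\varepsilon'r_M+\varrho_n)$. Lemma 9, applied conditionally on the first half, bounds $(P''_n-P)F_M$ by an error of the same form, for all $M$ simultaneously. Theorem 5 therefore applies with $\tau=O(\varepsilon')$ and $\varrho=O(\varrho_n)$. ■

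### 6.4 Proofs of Propositions 1 and 3

**Proof of Proposition 1.** The variable $Y$ has median $0$ and density $1/(8(1+y))$ near $0$, so (**Ar**) holds with $W=1/4$. Since $M$ is a subspace of the regular histogram model, $B_M\le D+1$. Also, $\mathcal C_M=4D$.

With probability tending to one, all cell counts $N_j$ lie in $[m/2,2m]$. Condition on such a design. For $j\ge1$, let $\mu_j$ be the order statistic of rank $\lceil N_j/2\rceil$ among the responses in cell $j$.

As a function of $s(j)$, the criterion $nP_n(Ks)$ is $\sum_{X_i=j}|Y_i-s(j)|$ plus a function with Lipschitz constant $N_0/(3m)\le2/3$. To the left of $\mu_j$, the sum has slope at most $-1$. Hence $s_n(j)\ge\mu_j$.

Write $\mu_j=e^{8U_j}-1$. The moments of the beta distribution give
$$\mathbb EU_j\ge-\frac1{2N_j},\qquad\mathbb EU_j^2=\frac{1+o(1)}{4N_j},\qquad\mathbb E|U_j|^3=O(N_j^{-3/2}).$$
Thus $\mathbb E\mu_j\ge(4-o(1))/N_j$ and $\operatorname{Var}\mu_j=O(1/m)$. The $\mu_j$ are independent and $D/m\to\infty$. By Chebyshev's inequality, $\sum_j\mu_j\ge D/m$ with probability tending to one. On that event,
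$$s_n(0)\ge\frac D{3m^2}\ge\frac{D^3}{3n^2},\qquad\|s_n\|_2\ge\frac{s_n(0)}{2\sqrt{D+1}}\ge\frac{D^{5/2}}{9n^2}.\qquad■$$

**Proof of Proposition 3.** (i) The expected number of cells with no label $0$ is $D(1-1/(2D))^n\sim\sqrt n/\ln n$. The corresponding indicators are negatively correlated, so such a cell exists with probability tending to one. The expected number of empty cells is at most $D/n\to0$. On a nonempty cell with no label $0$, the logistic criterion does not attain its infimum.

(ii) Let $\mathbb P(X=0)=n^{-2}$, and spread the remaining mass uniformly over $\{1,\dots,D\}$. Let $Y$ be Poisson with mean one and independent of $X$. Then $s_*=0$ and $\Gamma(x,t)=e^t-1-t$. Take
$$M=\Big\{s\ ;\ s(0)=-D^{-1/2}\sum_{j=1}^Ds(j)\Big\}.$$
On $M$ we have $\|s\|_\infty^2\le\sum_{j\ge1}s(j)^2\le2D\|s\|_2^2$, so $B_M\le2D$.

Let $m=n/D$, and let $1+Z_j$ be the mean response in cell $j$. With probability tending to one, cell $0$ is empty, the other counts lie in $[m/2,2m]$, and $\max_j|Z_j|\le1/2$. Then
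$$s_n(j)=\ln(1+Z_j)\le Z_j-Z_j^2/5 .$$
Conditionally on the design, Chebyshev's inequality gives $\sum_jZ_j=O_{\mathbb P}(\sqrt{D/m})$, and $\sum_jZ_j^2\ge D/(4m)$ with probability tending to one. Since $D/m\to\infty$, we get $s_n(0)\ge D^{3/2}/(40n)$ with probability tending to one. This grows as a positive power of $n$, so
$$P(Ks_n-Ks_M)\ge n^{-2}\big(e^{s_n(0)}-1-s_n(0)\big)\to\infty .$$
On the other hand,
$$P_n(Ks_M-Ks_n)=\sum_j\frac{N_j}n\big((1+Z_j)\ln(1+Z_j)-Z_j\big)\le\sum_j\frac{N_j}nZ_j^2=O_{\mathbb P}(D/n).\qquad■$$

## References

[1] S. Arlot. V-fold cross-validation improved: V-fold penalization, 2008. arXiv:0802.0566.

[2] S. Arlot. Minimal penalties and the slope heuristics: a survey, 2019. arXiv:1901.07277.

[3] S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. *J. Mach. Learn. Res.*, 10:245–279, 2009.

[4] A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 19:1347–1369, 1991.

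[5] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

[6] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138:33–73, 2007.

[7] S. Boucheron and P. Massart. A high-dimensional Wilks phenomenon. *Probab. Theory Related Fields*, 150:405–433, 2011.

[8] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334:495–500, 2002.

[9] M. D. Cattaneo, Y. Feng and B. Shigida. Uniform estimation and inference for nonparametric partitioning-based M-estimators, 2024. arXiv:2409.05715.

[10] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33:1060–1077, 2005.

[11] M. Kwemou, M.-L. Taupin and A.-S. Tocquet. Model selection in logistic regression, 2015. arXiv:1508.07537.

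[12] M. Lerasle. Optimal model selection in density estimation, 2009. arXiv:0910.1654.

[13] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

[14] T. Luo and Z. Zhou. Simultaneous inference for nonlinear time series, a sieve M-regression approach, 2026. arXiv:2605.02253.

[15] O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. *Biometrika*, 109:751–768, 2022.

[16] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

[17] F. Navarro and A. Saumard. Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. *ESAIM Probab. Stat.*, 21:412–451, 2017.

[18] D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*, 15:326–391, 2021.

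[19] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199, 1991.

[20] A. Saumard. Convergence in sup-norm of least-squares estimators in regression with random design and nonparametric heteroscedastic noise, and its application to optimal model selection. Preprint, 2010.

[21] A. Saumard. Nonasymptotic quasi-optimality of AIC and the slope heuristics in maximum likelihood estimation of density using histogram models, 2010. hal-00512310.

[22] A. Saumard. Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression. *Electron. J. Stat.*, 6:579–655, 2012.

[23] V. Spokoiny. Finite sample expansions and risk bounds in high-dimensional SLS models, 2024. arXiv:2404.14227.

[24] K. Takeuchi. Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri-Kagaku*, 153:12–18, 1976.

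[25] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108:363–369, 1990.

[26] S. van de Geer and M. J. Wainwright. On concentration for (regularized) empirical risk minimization. *Sankhyā A*, 79:159–200, 2017.
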